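# THE HIDDEN STANDARD FORM OF REGULARIZED TOTAL LEAST SQUARES AND THE OPTIMAL NUMBER OF EIGENPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized total least squares problems can be solved by locating the sign change of a monotone, possibly discontinuous function $g$, each value of which costs one eigenproblem. Lampe and Voss [Electron. Trans. Numer. Anal., 31 (2008), pp. 12–24] analyzed $g$ and proposed a root finder for it. Here we ask which functions $g$ occur, and how fast the sign change can be found. Let $L$ be the regularization matrix. We show that where $g$ lies below the smallest eigenvalue of $L^TL$, it coincides with the function of a problem in standard form, in general of infinite dimension. This extends Reinsch's concavity theorem to that range. For problems of arbitrary dimension with fixed bounds on scaling and conditioning, we locate the sign change to within $\varepsilon$ with $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ eigenproblems, even if it is a jump. Already for $I\preceq L^TL\preceq 2I$, no deterministic method that sees the data only through these smallest eigenvalues and their eigenvectors can improve the constant 2.

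**Key words.** Total least squares, regularization, secular equation, Loewner matrix, complexity.

**AMS subject classifications.** 15A18, 65F15, 65F22, 65Y20.

## 1. Introduction.

Consider a linear system $Ax\approx b$, $A\in\mathbb R^{m\times n}$, $m\ge n$, in which the matrix as well as the right hand side is inexact. If $A$ is ill-conditioned, its total least squares solution has to be stabilized. Bounding a seminorm of $x$ leads to the regularized total least squares (RTLS) problem [4], which can be written as

$$\phi(x):=\frac{\|Ax-b\|^2}{1+\|x\|^2}=\min!\quad\text{subject to }\|Lx\|\le\delta, \tag{1.1}$$

where $\delta>0$ and $\|\cdot\|$ is the Euclidean norm. The problem is in *standard form* if $L$ is a multiple of the identity. For least squares problems a change of variables achieves this form. Here it does not, because it also changes the denominator of $\phi$.

Renaut and Guo [13] reduced (1.1) to a sequence of eigenproblems for

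$$B(\theta)=M+\theta N,\qquad M=[A,b]^T[A,b],\qquad N=\begin{bmatrix}L^TL&0\\0&-\delta^2\end{bmatrix}.$$

Let $\lambda(\theta)$ be the smallest eigenvalue of $B(\theta)$ and $\mathcal E(\theta)$ its eigenspace. Following Lampe and Voss [7], put

$$g(\theta):=\min_{y\in\mathcal E(\theta),\,\|y\|=1}y^TNy,\qquad \hat\theta:=\min\{\theta\ge0: g(\theta)\le0\}.$$

They showed that $g$ is monotone and may jump, even across zero. They also showed how a solution of (1.1), with minimal value $\lambda(\hat\theta)$, is recovered from $\mathcal E(\hat\theta)$ when the constraint is active. This requires that $L$ has full column rank or that

$$\sigma_{\min}([AF,b])<\sigma_{\min}(AF), \tag{1.2}$$

where the columns of $F$ are an orthonormal basis of the null space of $L$. Their root finder is guided by the typical shape of $g$, which is steep to the left of $\hat\theta$ and flat to the right. This raises two questions. Which shapes are possible? And how many eigenproblems does the best root finder need?

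Much is known for the related trust region subproblem. Its secular equation has a concave form, due to Reinsch [12], on which the method of Moré and Sorensen [8] rests. Ye [17] solved it with $O(\ln\ln(1/\varepsilon))$ linear systems, and bordered eigenproblems were used in [14, 16]. For (1.1), Beck, Ben-Tal, and Teboulle [1] obtained a method of cost $O(n^3\ln(1/\varepsilon))$. Beck and Teboulle [2] proved an $O(\sqrt{\ln(1/\varepsilon)})$ iteration bound, but each of their iterations is itself a quadratically constrained quadratic problem. The method in [15] solves a quadratic eigenproblem per step. For methods that need one eigenproblem for $B(\theta)$ per step, local superlinear convergence is available when $\lambda(\hat\theta)$ is simple; see, e.g., [6]. The only bounds known to us that are independent of the dimension and of eigenvalue gaps are those for general concave maximization in one variable. They are of order $\ln(1/\varepsilon)$; cf. [9, 10].

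The paper is organized as follows. In Section 2 we show that below $\lambda_{\min}(L^TL)$ the function $g$ obeys the secular equation of a standard form problem, and that above this level its shape is essentially arbitrary. Section 3 presents a root finder that needs $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ eigenproblems on classes $\mathcal P(\nu,\kappa)$ defined by bounds on scaling and conditioning. In Section 4 we prove that for $\kappa\ge3$ this count is optimal among deterministic methods based on the smallest eigenpairs of $B(\theta)$. Exact arithmetic and exact eigenpairs are assumed throughout.

## 2. The hidden standard form.

As a minimum of affine functions, $\lambda$ is concave, and by first order perturbation theory $g$ is its right derivative. Moreover, $-\delta^2\le g\le\|L\|^2$ and $g(\theta)\to-\delta^2$ as $\theta\to\infty$. We write $c=A^Tb$, $\beta=\|b\|^2$, and $H(\theta)=A^TA+\theta L^TL$. In this section we fix $\nu$ with $0\le\nu\le\lambda_{\min}(L^TL)$ and put

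$$\tau=\nu+\delta^2,\qquad \theta_*=\inf\{\theta\ge0:g(\theta)<\nu\}.$$

If $L$ is rank deficient, then $\nu=0$, and $(\theta_*,\infty)$ is the open half-line on which $g$ is negative.

We take advantage of Loewner's theorem [3].

THEOREM 2.1. *Let $f$ be real and continuously differentiable on an open interval $I$. Assume that all matrices $\big[(f(s_i)-f(s_j))/(s_i-s_j)\big]_{i,j}$, with distinct $s_i\in I$ and diagonal entries $f'(s_i)$, are positive semidefinite. Then $f$ extends holomorphically to the upper half-plane, has nonnegative imaginary part there, and the measure in its Nevanlinna representation vanishes on $I$.*

DEFINITION 2.2. *Let $\mu$ be a finite nonnegative measure with compact support in $[0,\infty)$ and $\int p^{-1}d\mu(p)\le\beta$. Then $\lambda_\mu(\theta)$ denotes the minimum of the spectrum of the operator*

$$B_\mu(\theta):\ (x,\alpha)\mapsto\Big((p+\theta\nu)x+\alpha,\ \int x\,d\mu+(\beta-\theta\delta^2)\alpha\Big)\quad\text{on }L^2(\mu)\oplus\mathbb R .$$

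This is the pencil of the standard form problem with data

$$\tilde Ax=(\sqrt p\,x,0),\qquad \tilde b=\Big(p^{-1/2},\big(\beta-{\textstyle\int} p^{-1}d\mu\big)^{1/2}\Big),\qquad\tilde L=\sqrt\nu\,I.$$

THEOREM 2.3. *For every RTLS problem the following assertions hold:*

*(i) there is a unique $\mu$ as in Definition 2.2 such that, for $\theta>\theta_*$, the denominator below is positive on its support and*

$$\beta-\theta\delta^2-\lambda(\theta)=\int\frac{d\mu(p)}{p+\theta\nu-\lambda(\theta)}; \tag{2.1}$$

*in particular, $\lambda=\lambda_\mu$ on $[\theta_*,\infty)$;*

*(ii) on $[0,\infty)$ it holds that $\lambda=\min\{\lambda_\mu,h\}$, where $h$ is concave and Lipschitz continuous, has slopes at least $\nu$, and satisfies $h(0)\ge0$.*

*Conversely:*

*(iii) for any such $\beta$, $\mu$, and $h$, the function $\min\{\lambda_\mu,h\}$ is a locally uniform limit of the functions $\lambda$ of RTLS problems with the given $\delta$ and $L^TL\succeq\nu I$.*

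*Proof.* (i): Let $\theta>\theta_*$. The matrix $H(\theta)-\lambda(\theta)I$ is positive semidefinite. If it had a unit null vector $v$, then testing $B(\theta')$ with $(v^T,0)^T$ would give $\lambda(\theta')\le\lambda(\theta)-\nu(\theta-\theta')$ for $\theta'<\theta$. This contradicts $g<\nu$ on $(\theta_*,\theta)$. Hence $\lambda(\theta)$ is simple and analytic in $\theta$, with eigenvector $y=(x^T,-1)^T$, where $x=(H(\theta)-\lambda(\theta)I)^{-1}c$.

We use $s=\nu\theta-\lambda(\theta)$ as a new variable. Since $ds/d\theta=\nu-g>0$, it maps $(\theta_*,\infty)$ onto $(s_*,\infty)$, where $s_*=\nu\theta_*-\lambda(\theta_*)\le-\lambda(0)\le0$. The last row of the eigenvalue equation reads

$$t(s):=c^Tx=\beta-\theta\delta^2-\lambda(\theta)=\beta+s-\tau\theta. \tag{2.2}$$

Take distinct values $s_i>s_*$, with corresponding $\theta_i,x_i,y_i$, and let $W=N-\nu I$. From $(M+\theta_iW+s_iI)y_i=0$ and the symmetry of $M$ we get

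$$(\theta_i-\theta_j)\,y_i^TWy_j+(s_i-s_j)\,y_i^Ty_j=0 .$$

With $w_i=\tau^{-1/2}(L^TL-\nu I)^{1/2}x_i$ it holds that $-y_i^TWy_j=\tau(1-w_i^Tw_j)$. For $i=j$ this number equals $(\nu-g(\theta_i))\|y_i\|^2>0$, so $\|w_i\|<1$. Therefore

$$-\frac{t(s_i)-t(s_j)}{s_i-s_j}=\frac{1+x_i^Tx_j}{1-w_i^Tw_j}-1=(x_i^Tx_j+w_i^Tw_j)\sum_{r=0}^\infty(w_i^Tw_j)^r ,$$

and by continuity the right hand side equals $-t'(s_i)$ for $i=j$. It is a sum of entrywise products of Gram matrices, and hence positive semidefinite by Schur's theorem. Thus Theorem 2.1 applies to $-t$.

For $s>0$ we have $0\le t(s)\le\|c\|^2/s$, and with $\zeta=1/s$,

$$t=\zeta\,c^T\Big(I+\zeta A^TA+\tau^{-1}\big(1+\zeta(\beta-t)\big)(L^TL-\nu I)\Big)^{-1}c .$$

By the implicit function theorem at $(\zeta,t)=(0,0)$, the function $t$ is holomorphic at $s=\infty$ and vanishes there. Its Nevanlinna representation therefore reduces to $t(s)=\int(p+s)^{-1}d\mu(p)$ with a unique finite measure of compact support in $[-s_*,\infty)$. This is (2.1). Letting $s\downarrow0$ in $t(s)\le\beta+s$ yields $\int p^{-1}d\mu\le\beta$.

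Finally, the leading block of $B_\mu(\theta)-\lambda(\theta)I$ is positive definite, and by (2.1) its Schur complement vanishes. Hence $\lambda_\mu(\theta)=\lambda(\theta)$, which extends to $\theta_*$ by continuity.

(ii): Let $h=\lambda$ on $[0,\theta_*]$, and continue $h$ with slope $\nu$. To the right of $\theta_*$ we have $\lambda_\mu=\lambda\le h$. To the left we have $\lambda_\mu\ge h$, because the two functions agree at $\theta_*$ and the slopes of $\lambda_\mu$ are at most $\nu$.

(iii): Let $\mu$ have finite support and let $h=\min_j(a_j+q_j\theta)$ with finitely many $a_j\ge0$, $q_j\ge\nu$. Appending the diagonal entries $a_j+q_j\theta$ to $B_\mu(\theta)$ gives the pencil of an RTLS problem with $\lambda=\min\{\lambda_\mu,h\}$. In general, approximate $h$ by finitely many tangents, and round $p$ upward to a grid. Rounding does not increase $\int p^{-1}d\mu$, and it changes $\lambda_\mu$ by at most the mesh width. ☐

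Thus all jumps of $g$ start at or above the level $\nu$. Below this level $g$ inherits the classical theory of secular equations.

COROLLARY 2.4. *Let $A^Tb\ne0$. Then on $(\theta_*,\infty)$ the function*

$$\psi(\theta):=\frac{\nu-\delta^2-2g(\theta)}{\sqrt{(\nu-g(\theta))(g(\theta)+\delta^2)}}$$

*is analytic, strictly increasing, and concave. If $\nu>0$, Newton's method for $\psi(\theta)=(\nu-\delta^2)/(\delta\sqrt\nu)$ converges monotonically and quadratically to $\hat\theta$ from every $\theta>\theta_*$ with $g(\theta)>0$.*

*Proof.* Since $t>0$, we have $\mu\neq0$. Let $I_j=\int(p+s)^{-j}d\mu$ and $\xi=I_2^{1/2}$. Differentiating (2.2) gives $\nu-g=ds/d\theta=\tau/(1+\xi^2)$. Hence $g+\delta^2=\tau\xi^2/(1+\xi^2)$ and $\psi=1/\xi-\xi$, so that

$$\frac{d\psi}{d\theta}=\tau\frac{d}{ds}\frac1\xi=\tau I_3I_2^{-3/2}>0 .$$

As in [12], the derivative of $I_3I_2^{-3/2}$ with respect to $s$ is $3(I_3^2-I_2I_4)I_2^{-5/2}$, which is nonpositive by the Cauchy–Schwarz inequality. The stated equation is equivalent to $g=0$. Newton's method for a concave function with positive derivative converges monotonically from the left of a simple root. ☐

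The proof also shows that $g(\theta)+\delta^2\sim\mu(\mathbb R)/(\tau\theta^2)$ as $\theta\to\infty$. The singularity of $g^{-1}$ at $-\delta^2$, which is modeled by a simple pole in [7], is therefore an inverse square root.

EXAMPLE 2.5. Take the data of [7, Example 2.3],

$$A=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\quad b=\begin{bmatrix}1\\0\\\sqrt3\end{bmatrix},\quad L=\begin{bmatrix}\sqrt2&0\\0&1\end{bmatrix},\quad\delta=1,$$

and $\nu=1$. Then $\theta_*=1$, and for $\theta>1$ we have $t=1/(1+s+\theta)$ and $2\theta=s+4-t$. Hence $t(3s+6-t)=2$, and Stieltjes inversion yields the semicircle distribution

$$d\mu(p)=\frac1{2\pi}\sqrt{8-9(p-2)^2}\,dp,\qquad|p-2|\le\sqrt8/3 .$$

So the standard form of a problem with two unknowns can have continuous spectrum.

## 3. Numerical method.

### 3.1. Separation of the eigenvalues.

Multiplying $[A,b]$ by a constant does not change the solutions of (1.1), so we may assume $\|b\|\le\delta$. Then $0\le\lambda(0)\le\lambda(\hat\theta)\le\beta-\hat\theta\delta^2$ shows that $\hat\theta\le1$. Let $\omega(\theta)=\lambda_{\min}(H(\theta))$. To include rank deficient $L$, we now give $\nu$ a wider meaning.

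DEFINITION 3.1. *For $\nu>0$ and $\kappa\ge1$, the class $\mathcal P(\nu,\kappa)$ consists of the RTLS problems of any dimension with $\|b\|\le\delta$, $\|L\|^2+\delta^2\le\kappa\nu$, and*

$$\omega(\theta)\ge\lambda(\theta_0)+\nu(\theta-\theta_0)\qquad\text{for }0\le\theta_0\le\theta\le1. \tag{3.1}$$

Since $\omega\ge\lambda$, condition (3.1) holds whenever $L^TL\succeq\nu I$. It also holds for some $\nu>0$ under (1.2). Indeed, $\lambda\le\bar\lambda:=\sigma_{\min}([AF,b])^2$ on $[0,\infty)$, while $\omega(\theta)\to\sigma_{\min}(AF)^2$ as $\theta\to\infty$. Choose $\Theta>1$ with $\omega(\Theta)>\bar\lambda$. Then the concavity of $\omega$ on $[\theta_0,\Theta]$ gives (3.1) with $\nu=(\omega(\Theta)-\bar\lambda)/\Theta$.

LEMMA 3.2. *Let the problem belong to $\mathcal P(\nu,\kappa)$, and let $g(\theta_0)\le\nu/2$ for some $\theta_0\ge0$. Then $g$ is analytic on $(\theta_0,1]$, and*

$$|g''(\theta)|\le\frac{6\kappa}{\theta-\theta_0}|g'(\theta)| .$$

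*Proof.* By concavity, $\lambda(\theta)\le\lambda(\theta_0)+\frac\nu2(\theta-\theta_0)$. By interlacing, the second eigenvalue of $B(\theta)$ is at least $\omega(\theta)$. Hence the two are separated by at least $\frac\nu2(\theta-\theta_0)$. Let $y$ be an analytic unit eigenvector and $z=y'$, so that $z\perp y$. Differentiating $(B-\lambda I)y=0$ twice yields

$$g'=-2z^T(B-\lambda I)z,\qquad g''=6z^T(N-gI)z .$$

Thus $|g'|\ge\nu(\theta-\theta_0)\|z\|^2$ and $|g''|\le6\kappa\nu\|z\|^2$. ☐

### 3.2. Root-finding algorithm.

If $g(0)\le0$, then $\hat\theta=0$. Otherwise we maintain a bracket $[\theta_l,\theta_r]$ with $g(\theta_l)>0\ge g(\theta_r)$, starting from $[0,1]$. To *probe* a point means to solve the eigenproblem there and to replace the appropriate endpoint. Points outside $(\theta_l,\theta_r)$ are skipped.

Let $T_l$ and $T_r$ be the tangents to $\lambda$ at the endpoints, with slopes $g(\theta_l)$ and $g(\theta_r)$. They intersect at a point $\theta_c$ of the bracket. With $a=g(\theta_l)-g(\theta_r)\le\kappa\nu$, $u=\theta_c-\theta_l$, and $v=\theta_r-\theta_c$, it holds that

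$$T_r(\theta_l)-\lambda(\theta_l)=au,\qquad T_l(\theta_r)-\lambda(\theta_r)=av. \tag{3.2}$$

**Algorithm 1**

**Require:** $\nu$, $\kappa$, and $0<\varepsilon\le1/4$. Stop as soon as $\theta_r-\theta_l\le2\varepsilon$.

1. **while** $g(\theta_l)>\nu/2$ and $\min\{u,v\}>\varepsilon/(2\kappa)$, probe $\theta_c$
2. set $\theta_0=\theta_l+\varepsilon$; probe $\theta_r-2\varepsilon$; probe $\theta_0+\varepsilon$
3. **while** $\theta_r-\theta_0>2(\theta_l-\theta_0)$, probe $\theta_0+\sqrt{(\theta_l-\theta_0)(\theta_r-\theta_0)}$
4. set $K=6\kappa/(\theta_l-\theta_0)$; **while** $K(\theta_r-\theta_l)>1/2$, probe the midpoint
5. **repeat:** let $w=\theta_r-\theta_l$ and let $\theta_s$ be the zero of the chord of $g$; probe both points $\theta_s\pm Kw^2/2$

Line 1 is Kelley's cutting plane method [5], and its analysis adapts Radzik's argument [11] for Newton's method. The geometric bisection in line 3 is taken from Ye [17].

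THEOREM 3.3. *For every problem in $\mathcal P(\nu,\kappa)$, Algorithm 1 encloses $\hat\theta$ in an interval of length at most $2\varepsilon$ after at most*

$$k_1+3\lceil\log_2\log_2(1/\varepsilon)\rceil+\lceil\log_2(12\kappa)\rceil+4$$

*eigenproblems, where $k_1$ is the least positive integer with $(k_1/\ln(2\kappa))^{k_1}\ge2\kappa^3/\varepsilon^2$. For fixed $\kappa$ and $\varepsilon\to0$ this bound is $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.*

*Proof.* Line 1: We monitor $S=auv$, and mark quantities after a probe by a prime. Let $g(\theta_c)>0$, so that $\theta_c$ replaces $\theta_l$. By (3.2) and $\lambda(\theta_l)\le\lambda(\theta_c)-g(\theta_c)u$,

$$a'u'=T_l(\theta_c)-\lambda(\theta_c)\le(g(\theta_l)-g(\theta_c))u=(a-a')u .$$

Since $v'\le v$, we obtain $S'\le(1-a'/a)S$. The case $g(\theta_c)\le0$ is symmetric.

Suppose that the loop condition still holds after $k$ probes. Then $a_k>\nu/2$, and

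$$\sum_{i<k}(1-a_{i+1}/a_i)\le\ln(a_0/a_k)\le\ln(2\kappa).$$

The inequality of arithmetic and geometric means, together with $S_0\le\kappa\nu/4$, gives

$$\frac\nu2\Big(\frac\varepsilon{2\kappa}\Big)^2<S_k\le\frac{\kappa\nu}4\Big(\frac{\ln(2\kappa)}k\Big)^k .$$

This fails for $k=k_1$, so there are at most $k_1$ probes.

Line 2: If line 1 ends with $g(\theta_l)\le\nu/2$, then $g(\theta_0)\le\nu/2$. If it ends with $u\le\varepsilon/(2\kappa)$, the same is true, because

$$g(\theta_0)\le\frac{\lambda(\theta_0)-\lambda(\theta_l)}\varepsilon\le\frac{T_r(\theta_0)-\lambda(\theta_l)}{\varepsilon}=g(\theta_r)+\frac{au}\varepsilon\le\frac\nu2 .$$

In the remaining case $g(\theta_l)>\nu/2$ and $v\le\varepsilon/(2\kappa)$. Then $\lambda(\theta_r)\le\lambda(\hat\theta)\le T_l(\hat\theta)$ implies $\theta_r-\hat\theta\le av/g(\theta_l)\le\varepsilon$, and the first probe of line 2 terminates the algorithm. Hence, if line 3 is reached, $g(\theta_0)\le\nu/2$ and $\theta_l=\theta_0+\varepsilon$.

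Lines 3 and 4: Each probe in line 3 halves $\log_2((\theta_r-\theta_0)/(\theta_l-\theta_0))$, which is initially at most $\log_2(1/\varepsilon)$. Afterwards $K(\theta_r-\theta_l)\le6\kappa$, so line 4 needs at most $\lceil\log_2(12\kappa)\rceil$ probes.

Line 5: By Lemma 3.2, $|g''|\le K|g'|$ on the bracket. Since $g$ is not constant, Gronwall's inequality gives $0<\max|g'|\le e^{Kw}\min|g'|$ there. The error formula for linear interpolation yields

$$|\theta_s-\hat\theta|\le\frac{w^2\max|g''|}{8\min|g'|}\le\frac{e^{Kw}}8Kw^2<\frac{Kw^2}2 .$$

Thus the new width satisfies $Kw'\le(Kw)^2$. As $K\ge1$, at most $\lceil\log_2\log_2(1/\varepsilon)\rceil$ passes are needed. The additive constant 4 accounts for the initial bracket and for line 2. ☐

REMARK 3.4. The final bracket also yields an approximate solution. Choose unit eigenvectors $y_l,y_r$ that attain $g(\theta_l),g(\theta_r)$, with $y_l^Ty_r\ge0$. Some nonnegative combination $y\neq0$ satisfies $y^TNy=0$. The matrix $Z=B(\hat\theta)-\lambda(\hat\theta)I$ is positive semidefinite, and therefore

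$$\frac{y^TMy}{y^Ty}-\lambda(\hat\theta)\le y_l^TZy_l+y_r^TZy_r\le2\kappa\nu\varepsilon .$$

The last component of $y$ is nonzero if $L$ has full column rank, or if (1.2) holds and $\varepsilon$ is small. Scaling it to $-1$ gives a feasible $x$ with $\phi(x)\le\lambda(\hat\theta)+2\kappa\nu\varepsilon$.

## 4. A lower bound.

The root finders in [7, 13] choose their iterates from the values of $g$ alone. Such methods cannot beat bisection in the worst case.

EXAMPLE 4.1. Let $M=\operatorname{diag}(1-2\alpha,1)$ and $N=\operatorname{diag}(1,-1)$ with $0<\alpha<1/2$. Then $\hat\theta=\alpha$, and $g$ takes only the values $\pm1$. Hence $k$ values of $g$ may leave an interval of length $2^{-k-1}$ for $\hat\theta$.

From now on, a *method* is any deterministic procedure that knows $L$ and $\delta$, successively chooses probes $\theta_j\in\mathbb R$, and receives $\lambda(\theta_j)$ and $\mathcal E(\theta_j)$ as answers. Since $My=\lambda(\theta_j)y-\theta_jNy$ for $y\in\mathcal E(\theta_j)$, this includes methods that project the pencil onto all previous eigenvectors.

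THEOREM 4.2. *There are absolute constants $c_0>0$ and $k_0$ with the following property. For every $k\ge k_0$ there is a diagonal matrix $L$ of order $4k+5$, with $I\preceq L^TL\preceq2I$, such that for every method there are two problems with this $L$ and $\delta=\|b\|=1$ for which the first $k$ answers coincide. Their values of $\hat\theta$, and also their minimal values $\lambda(\hat\theta)$, differ by at least $(c_0/k)^{1+k/2}$.*

We build the problem while the method runs, as in [9]. The constant 2 arises from bending $\lambda$ alternately on the two sides of $\hat\theta$. By Theorem 2.3 no corners are available on the right, and any change there is felt at all earlier probes on that side. We cancel this effect with mass held in reserve in the measure $\mu$.

*Proof.* *Step 1: The problems.* Let $q_j=2-j/(2k)$ for $j=0,\dots,k+1$. Up to a permutation, $B(\theta)$ will be the direct sum of $\operatorname{diag}(a_j+q_j\theta)$ and

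$$\begin{bmatrix}U(D+\theta I)U^T&Uc\\c^TU^T&1-\theta\end{bmatrix}, \tag{4.1}$$

where $D$ is diagonal of order $3k+3$ and $U$ is orthogonal. This fixes $N$. Initially $a_0=1/4$, all other $a_j$ and all $D_{ii}$ equal 2, and $c=0$. Lines with $a_j=2$ lie strictly above $\lambda$ and can be ignored. Let $h$ be the minimum of the other lines.

An *atom* of mass $m$ at $z$ is an index $i$ with $D_{ii}=-z$ and $c_i=\sqrt m$. Let $t(s)=\sum m/(s-z)$, summed over all atoms. For $s>-2$ to the right of all atoms, the smallest eigenvalue $\lambda_R$ of (4.1) is simple and is parametrized by

$$2\theta=s+1-t(s),\qquad\lambda_R(\theta)=\theta-s. \tag{4.2}$$

Its eigenvector is $((Ux(s))^T,-1)^T$ with $x(s)=(D+sI)^{-1}c$.

The slopes of $h$ lie in $(1,2]$, and those of $\lambda_R$ are at most 1. So the two graphs cross exactly once, at the *corner* $\hat\theta$, with $\lambda=h$ on its left and $\lambda=\lambda_R$ on its right. Put $\hat s=\hat\theta-\lambda(\hat\theta)$. Initially $\hat\theta=1/4$ and $\hat s=-1/2$. We shall maintain:

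$$\text{all masses are positive, all atoms lie left of }\hat s,\text{ and }|t'|\le1/2\text{ on }[\hat s,\infty). \tag{4.3}$$

Then to the right of the corner $4/3\le ds/d\theta\le2$ and $-1\le g\le-1/3$. In particular the corner is the sign change of $g$.

*Step 2: The rules.* With the absolute constant $C\ge1$ from Step 3, let

$$\eta=\frac1{12(k+1)},\qquad\rho^2=\frac\eta{64C^2},\qquad d_j=\rho^{j+1}.$$

Rounds $j=1,\dots,k$ consist of the following three actions. Round 0 consists of (b) only.

(a) Receive $\theta_j$. If $|\theta_j-\hat\theta|<2d_j$, move the corner by exactly $4d_j$ toward $\theta_{j-1}$ (to the right if $j=1$).

(b) Let $\hat s_j$ be the current value of $\hat s$, and put $z_{j\alpha}=\hat s_j-\alpha d_j$ for $\alpha=1,2,3$. Insert atoms of mass $\eta d_j^2$ at $z_{j1}$ and $z_{j2}$.

(c) Answer according to the current problem.

We show by induction over the modifications that they can be carried out with the following properties. All earlier answers and (4.3) are preserved. The value $\hat s$ never decreases, and it increases by at most twice the displacement of the corner. Action (b) displaces the corner by at most $C\eta d_j$.

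For large $k$ these properties imply that, from the start of (b) in round $j$ onward, the corner travels a total distance of at most $(C\eta+10\rho)d_j\le d_j/16$. After (a) we have $|\theta_j-\hat\theta|\ge2d_j$. Hence $\theta_j$ never changes sides, and at all later times

$$|\theta_j-\hat\theta|\ge d_j,\qquad0\le\hat s-\hat s_j\le d_j/8. \tag{4.4}$$

If $\theta_j$ lies to the right, then also $s_j:=\theta_j-\lambda(\theta_j)\ge\hat s+d_j$.

*Step 3: Inserting an atom.* Suppose that an atom is to be inserted at $z=z_{j\alpha}$. Let $J$ be the set of indices of the answered probes to the right of the corner. We shall always have $J\subset\{1,\dots,j-1\}$, or else $\alpha=3$ and $J\subset\{1,\dots,j\}$.

For the following estimates, move the origin of the $s$-axis to $\hat s_j$. By Step 2, for $i\in J$ we have $s_i\ge d_i$ and $\gamma d_i\le-z_{i\gamma}\le(\gamma+\frac18)d_i$, $\gamma=1,2$. Define

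$$r_i(s)=\frac{(1-s/s_i)^2}{(1-s/z_{i1})(1-s/z_{i2})},\qquad f(s)=\frac1{s-z}\prod_{i\in J}\frac{r_i(s)}{r_i(z)} .$$

The function $f$ vanishes at infinity, has double zeros at the $s_i$, and has only simple poles, with residue 1 at $z$. We claim that for sufficiently small $\rho$,

$$\frac1{Cd_j}\le f(s)\le\frac C{d_j}\quad(0\le s\le d_j/8),\qquad|\operatorname{Res}_{z_{i\gamma}}f|\le C^{\,j-i+1}\quad(i\in J), \tag{4.5}$$

with an absolute constant $C$.

For $i<i'\le j$ and $|s|\le4d_{i'}$ we have $r_i(s)=1+O(\rho^{i'-i})$. So the product of the $r_i(s)$ with $i<i'$ lies in $[1/2,2]$. If $j\in J$, then $z=-3d_j$, so $1\le r_j(z)\le16$, and $1/2\le r_j(s)\le1$ on $[0,d_j/8]$. This proves the first estimate, and it shows that $\prod_{i\in J}r_i(z)\ge1/2$.

At $s=z_{i\gamma}$ we have $|s-z|\ge d_i/2$, and the residue of $r_i$ is $O(d_i)$. The factors with smaller index have product at most 2. Each of the at most $j-i$ factors with $i'>i$ satisfies

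$$|r_{i'}(s)|\le\frac{(1+|s|/d_{i'})^2}{(|s|/(3d_{i'})-1)^2}=O(1).$$

This proves the second estimate.

To insert an atom of mass $m$, we replace $t$ by $t+mf$, which also adjusts the masses at $z_{i1},z_{i2}$ for $i\in J$. We use $m=\eta d_j^2$ for $\alpha=1,2$, and $m\le\eta d_j^2/(4C)$ for $\alpha=3$. Each position is used at most once. By (4.5), during the whole construction the mass at $z_{i1}$ or $z_{i2}$ changes by at most

$$\eta d_i^2\Big(\frac14+3C\sum_{j>i}(C\rho^2)^{j-i}\Big)\le\frac12\eta d_i^2 .$$

So all masses stay positive, and those at the points $z_{i\gamma}$, $\gamma=1,2,3$, stay below $2\eta d_i^2$. These points lie at least $d_i$ to the left of $\hat s$. Hence $|t'|\le6(k+1)\eta=1/2$ on $[\hat s,\infty)$.

The insertion does not change $t(s_i)$ or $t'(s_i)$ for $i\in J$. By (4.2) the eigenvalues at these probes are unchanged. So is the Gram matrix of the vectors $x(s_i)$, because

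$$x(s)^Tx(s')=-\frac{t(s)-t(s')}{s-s'},\qquad\|x(s)\|^2=-t'(s).$$

We can therefore choose the new $U$ so that all vectors $Ux(s_i)$, $i\in J$, are unchanged. The answers on the left depend only on the lines, which are not affected.

Finally, return to the original origin and let $\sigma(\theta)=\theta-h(\theta)$, whose slopes lie in $[-1,0)$. By (4.2), the new corner is the zero of

$$G(\theta)=2\theta-\sigma(\theta)-1+t(\sigma(\theta)),$$

formed with the new $t$. At the old corner $G$ equals $mf(\hat s)$, and to the left of it the slopes of $G$ lie in $[2,4]$. Thus the corner moves to the left, continuously in $m$, by an amount between $mf(\hat s)/4$ and $mf(\hat s)/2$. The value $\hat s=\sigma(\hat\theta)$ increases by at most this amount. By (4.5), the two insertions in (b) displace the corner by at most $C\eta d_j$.

*Step 4: Moving the corner.* Suppose that in round $j$ the corner has to move to the left. Then $j\ge2$ and $\theta_{j-1}$ lies on the left, so $J\subset\{1,\dots,j-2\}$. We insert an atom at $z_{j-2,3}$. The largest admissible mass would move the corner by at least $\eta d_{j-2}/(16C^2)=4d_j$. Hence some admissible mass moves it by exactly $4d_j$.

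Suppose that the corner has to move to the right. Then all answered probes on the left have index at most $j-2$, and by (4.4) their distance from the corner is at least $d_{j-2}$. Let $\theta'=\hat\theta+4d_j$, and choose $a_j$ such that $a_j+q_j\theta'=\lambda_R(\theta')$. The difference between this line and the old $h$ is at least $-12d_j$ at $\theta'$, and its slopes are at most $-1/(2k)$. At every answered probe on the left it is therefore at least

$$\frac{d_{j-2}}{2k}-12d_j>0 .$$

So no answer changes. The new corner is $\theta'$, and $\hat s$ increases by at most $8d_j$. This completes the induction.

*Step 5: The two problems.* The first problem is the one reached after round $k$. The second is obtained from it by the move of round $k+1$, carried out unconditionally. Both give the same $k$ answers, and their corners differ by $4d_{k+1}$. The corner moves along a graph whose slopes have modulus at least $1/3$, so the minimal values differ by at least $\frac43d_{k+1}$. Moreover, $d_{k+1}=(\rho^2)^{1+k/2}\ge(c_0/k)^{1+k/2}$ for a suitable $c_0$.

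The pair $(\hat\theta,\hat s)$ stays within $O(\rho)$ of $(1/4,-1/2)$. Hence for large $k$ all $a_j$ and $D_{ii}$ exceed $1/5$, while $\|c\|^2<1/5$. So $M=B(0)$ is positive definite, and $M=[A,b]^T[A,b]$ with $\|b\|=1$. ☐

COROLLARY 4.3. *Fix $\nu>0$ and $\kappa\ge3$. The least number of eigenproblems with which a method determines $\hat\theta$ to within $\varepsilon$ for all problems in $\mathcal P(\nu,\kappa)$ is*

$$(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0).$$

*Proof.* The upper bound is Theorem 3.3. The problems of Theorem 4.2 lie in $\mathcal P(1,3)$. Multiplying $A,b,L,\delta$ by $\sqrt\nu$ maps them into $\mathcal P(\nu,\kappa)$ without changing $\hat\theta$. A method that succeeds with $k\ge k_0$ eigenproblems must therefore satisfy $2\varepsilon\ge(c_0/k)^{1+k/2}$, which gives the lower bound. ☐

## 5. Conclusions.

The function $g$ consists of an essentially arbitrary monotone part above $\lambda_{\min}(L^TL)$ and a part below this level that belongs to a standard form problem. Root finders that use only the values of $g$ converge no faster than bisection in the worst case. Using the eigenvalues as well makes the number of eigenproblems sublogarithmic in $1/\varepsilon$ on each class $\mathcal P(\nu,\kappa)$, whatever the dimension and the eigenvalue gaps. For $\kappa\ge3$, knowledge of the eigenvectors does not lower the leading term. These bounds concern the outer iteration only. They do not count matrix-vector products, and the lower bound does not cover methods that exploit the inner search space of an iterative eigensolver.
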